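# The Capacity Region of Weakly Coupled Gaussian Interference Networks with Positively Weighted Power and Interference Temperature Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sum rate maximization is usually posed over the rates that power control achieves when interference is treated as noise. We ask when these are all the rates that any code can achieve. We consider the complex Gaussian interference channel with any number of users, under average power and interference temperature constraints that give every transmit power a strictly positive weight. Let κ be the aggregate normalized cross gain, and let θ be the largest ratio of interference plus noise to noise permitted by any one constraint. We prove that if 4κθ² ≤ 1, then for all channel phases the entire Shannon capacity region equals the power control region. It is thus described by the spectral radii of nonnegative matrices, and every Karush-Kuhn-Tucker point of the sum rate problem with positive weights attains the weighted sum capacity. The condition lets the interference-to-noise ratio grow as the cube root of the signal-to-noise ratio. Under a single constraint, this exponent is optimal for every irreducible interference pattern. Under a total power constraint, the capacity theorem extends, with time sharing, to multiple-antenna networks with invertible direct channels.**

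***Index Terms*—Capacity region, interference channel, cognitive radio networks, nonnegative matrix theory, transportation inequalities.**

## I. Introduction

Primary and secondary users that share a band are coupled through interference and through common limits on power and interference temperature. Resource allocation for such networks normally starts from the rate formula log(1 + SINR), which presumes Gaussian codebooks and single-user decoders. An optimal power allocation therefore leaves open whether rate splitting, interference alignment or bursty transmission could do better. In this paper, we give conditions under which no code does better, at any point of the rate region.

The power control problem is NP-hard in general [2]. Following [3], [4], Zheng and Tan [1] described its rate region under weighted power and interference temperature constraints by means of nonnegative matrices. They showed that the problem is convex when these matrices have nonnegative quasi-inverses. Later convexity conditions and algorithms appear in [5], [6]. All of these results keep the coding scheme fixed.

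For arbitrary codes, the two-user capacity region is known under strong interference [7], [8]. Under weak interference, the authors in [9]–[11] proved that treating interference as noise attains the *sum* capacity in the noisy interference regime. This was extended to more users [11], [12], to parallel channels [13] and to multiple antennas [14], and it remains under study [15], [16]. The two-user corner points were settled in [17]. For the whole region, the available results hold within a gap: one bit for two users [18], and log₂(3L) bits for L users under the condition of [19]. Some restriction on the gains is unavoidable, since the sum capacity of a scalar Gaussian interference channel can be uncomputable [20].

To our knowledge, the entire capacity region has not previously been determined for an open set of fully connected scalar networks with weak cross links and three or more users. The constraint model of [1] makes this possible. With individual power constraints, single-user decoding fails near the corners of the region. When every transmitter draws on each budget, the Perron vectors keep the supporting weights balanced along the whole boundary.

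Our results assume strictly positive constraint weights. The parameters κ and θ are defined in (4).

1) If 4κθ² ≤ 1, the power control region of [1] is the capacity region, for any number of users and any phases (Theorem 2). Every Karush-Kuhn-Tucker (KKT) point of the sum rate problem with positive weights is then optimal among all codes (Corollary 1).

2) The condition has the right order (Theorem 3). For every L ≥ 2, the bound 1/4 on κθ² cannot be raised to 4e. For every fixed irreducible interference pattern with a single constraint, optimality holds when INR³ is a small multiple of SNR and fails when it is a large multiple, provided the cross gains are small. Here INR and SNR are the interference-to-noise and signal-to-noise ratios.

3) The same condition gives the capacity region of multiple-antenna networks with invertible direct channels under a total power constraint, with time sharing allowed (Theorem 5).

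The converse uses several known ideas. Transportation inequalities were applied to interference channels in [17]. We use Föllmer's drift as in Lehec's proofs of the Shannon and Talagrand inequalities [21], a shift argument of the kind developed in [22], and a form of channel enhancement [23]. What is new is the network inequality that they yield together (Theorems 1 and 4), and its verification on the entire boundary.

Section II gives the model. Section III proves optimality at a single operating point, and Section IV treats the whole region. Section V covers multiple antennas, Section VI gives examples, and Section VII concludes. Proofs are collected in the Appendix.

We write $\rho(\cdot)$ for the spectral radius, $\circ$ for the entrywise product, $(\cdot)^*$ for the conjugate transpose and $\|\cdot\|$ for the operator norm. Vector inequalities and exponentials are entrywise, and $\preceq$ is the positive semidefinite order. Rates are in nats.

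## II. System Model

There are $L$ transmitter-receiver pairs. Let $G_{lj}$ be the power gain from transmitter $j$ to receiver $l$, with $G_{ll}>0$, and let $n_l>0$ be the noise power. As in [1], put $F_{lj}=G_{lj}/G_{ll}$ for $j\ne l$, $F_{ll}=0$ and $v_l=n_l/G_{ll}$. After normalization, the channel is

$$Y_l=X_l+\sum_{j\ne l}h_{lj}X_j+Z_l,\qquad |h_{lj}|^2=F_{lj},\tag{1}$$

where $Z_l\sim\mathcal{CN}(0,v_l)$ is independent over time. The phases of the $h_{lj}$ are fixed, known and arbitrary. A power vector $p\ge0$ determines

$$q=Fp+v,\qquad s=p+q,\qquad \gamma_l=\frac{p_l}{q_l},\qquad r_l(p)=\log(1+\gamma_l).\tag{2}$$

The vector $q$ is the interference temperature. We impose finitely many constraints

$$c_k^\top p\le1,\qquad\text{where } c_k>0.\tag{3}$$

A power budget $a^\top p\le\bar p$ has $c_k=a/\bar p$. An interference temperature constraint $b^\top q\le\bar q$, with $\bar q>b^\top v$, has $c_k=F^\top b/(\bar q-b^\top v)$. Both vectors are positive when $a,b>0$ and $F$ is irreducible. The matrices $B_k=F+vc_k^\top$ are those in (12) and (13) of [1].

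We measure the coupling by

$$\kappa=\max\Big\{\max_l\frac{(Fv)_l}{v_l},\ \max_{k,j}\frac{(F^\top c_k)_j}{(c_k)_j}\Big\},\qquad 
\theta=1+\max_{k,l,j}\frac{F_{lj}}{v_l(c_k)_j}.\tag{4}$$

For example, take $v=\mathbf 1$ and total power $\bar p$. Then $\kappa$ is the largest row or column sum of $F$, and $\theta-1=\bar p\max_{l,j}F_{lj}$ is the largest possible INR.

A code of length $n$ maps independent uniform messages to input blocks $X_1,\dots,X_L$, without feedback or message sharing. Its power vector lists the energies per symbol, averaged over messages, and must satisfy (3). The *capacity region* $\mathcal C$ is the closure of the set of rate vectors achievable with vanishing average error probability. The *power control region* $\mathcal R$ consists of all $r$ with $0\le r\le r(p)$ for some $p$ satisfying (3). Gaussian random coding gives $\mathcal R\subseteq\mathcal C$.

## III. Problem Statement and Reformulation

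Given weights $\omega>0$, the problem studied in [1] is

$$\text{maximize }\ \omega^\top r(p)\quad\text{subject to }\ p\ge0\text{ and (3)}.\tag{5}$$

We ask when its value equals $\max_{R\in\mathcal C}\omega^\top R$ for every $\omega$. It is convenient to fix the operating point first and then derive the weights from it. For a price vector $c>0$ and a power vector $p\ge0$, define $\alpha$ and $w$ by

$$\alpha=c+F^\top\operatorname{diag}(\gamma)\,\alpha,\qquad w=\alpha\circ s.\tag{6}$$

The vector $\alpha$ is the interference temperature of the network with all links reversed and noise $c$. When $c^\top p=1$, the vectors $p$ and $\alpha$ are right and left Perron vectors of $\operatorname{diag}(\gamma)(F+vc^\top)$. Put

$$\hat q_l(c)=v_l+\max_j\frac{F_{lj}}{c_j},\qquad \hat\alpha_j(c)=c_j+\max_l\frac{F_{lj}}{v_l}.\tag{7}$$

*Lemma 1:* Equation (6) has a unique solution, and $\alpha\ge c$. If $c^\top p\le1$, then $q\le\hat q(c)$ and $\alpha\le\hat\alpha(c)$.

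The next result turns the tangent plane at $r(p)$ into a bound on all codes.

*Theorem 1:* Let $c>0$ and $p\ge0$. Suppose that some $\delta_1,\dots,\delta_L\in(0,1)$ satisfy, for all $l$ and $j$,

$$\sum_{i}\frac{F_{li}s_i}{1-\delta_i}\le q_l,\qquad\qquad \delta_j\alpha_j+\sum_{i}\frac{F_{ij}\alpha_i}{\delta_i}\le c_j.\tag{8}$$

Then, for every $n$ and all independent input blocks of length $n$ with finite power vector $p'$,

$$\frac1n\sum_l w_lI(X_l;Y_l)\le w^\top r(p)+c^\top(p'-p).\tag{9}$$

The idea of the proof is as follows. Relative to (2), a code gains only by making the interference differ from a reference Gaussian. It loses when an output does so. Interference can be far from Gaussian only if some smoothed input is. By transporting the interference at that user's own receiver to a Gaussian, we show that the same departure appears in its output. Condition (8) makes the total loss at least the total gain.

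When all the $\delta_l$ equal $\delta$, the identity $Fs=q-v+Fq$ reduces (8) to

$$Fq+\delta q\le v,\qquad \delta^{-1}F^\top\alpha+\delta\alpha\le c.\tag{10}$$

*Remark 1:* Under (8), no code achieves the rates $r(p)$ at a cost below $c^\top p$. Thus the classical minimum-power solution for given SINR targets is optimal among all codes. This statement involves only the temperatures at $p$, which in a large network can be far below the bounds (7).

*Remark 2:* The closest earlier result is [12, Theorem 4], which treats $w=v=\mathbf 1$ by a genie argument. With $T_l=s_l/(1-\delta_l)-p_l$, its hypotheses are (8) with an additional term $q_l^2/T_l$ on the left of the first inequality. At a silent user, that term forces $v_l/q_l+c_l/\alpha_l\ge1$. In a symmetric network, this fails at the single-user points once the INR exceeds 0 dB. Removing the term is what lets us cover the whole boundary at large INR.

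## IV. Capacity Region and Global Optimality

### A. Weakly Coupled Networks

*Assumption 1:* There is a $\delta\in(0,1)$ such that, for every $k$,

$$F\hat q(c_k)+\delta\hat q(c_k)\le v,\qquad \delta^{-1}F^\top\hat\alpha(c_k)+\delta\hat\alpha(c_k)\le c_k.\tag{11}$$

This assumption involves only the problem data. Since $\hat q(c_k)\le\theta v$ and $\hat\alpha(c_k)\le\theta c_k$, it holds with $\delta=1/(2\theta)$ whenever $4\kappa\theta^2\le1$. Our main result is the following.

*Theorem 2:* Suppose that Assumption 1 holds, as it does when $4\kappa\theta^2\le1$. Then, for all channel phases,

$$\mathcal C=\mathcal R=\big\{r\ge0:\ \rho\big(\operatorname{diag}(e^{r}-\mathbf 1)B_k\big)\le1\ \text{ for all }k\big\}.\tag{12}$$

In particular, time sharing is unnecessary. The weighted max-min rate iteration in Step 4 of Algorithm 1 in [1] computes boundary points of the capacity region.

*Corollary 1:* Under Assumption 1, $\mathcal R$ is convex, and every KKT point $p$ of (5) satisfies $\omega^\top r(p)=\max_{R\in\mathcal C}\omega^\top R$.

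*Remark 3:* The conclusion is false under individual power constraints as soon as there is any interference. If $F_{12}>0$, user 2 can send at a small positive rate that both receivers decode. Receiver 1 cancels this signal and keeps its single-user capacity. The resulting point lies outside $\mathcal R$.

### B. Tightness of the Condition

*Theorem 3:* Consider a single constraint $a^\top p\le\bar p$ with $a>0$.

1) Let $L\ge2$, $a=v=\mathbf 1$ and $h_{lj}=\mathrm i\sqrt f$ for all $l\ne j$. If $\kappa\theta^2\ge4e$, then $\mathcal C\ne\mathcal R$.

2) Fix $a$, $v$ and an irreducible nonnegative matrix $F_0$ of order $L\ge2$ with zero diagonal. Let $F=\varepsilon F_0$. There are constants $\varepsilon_0,A_1,A_2>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and all phases,
$$\mathcal C=\mathcal R\ \text{ if }\ \bar p\le A_1\varepsilon^{-3/2},\qquad \mathcal C\ne\mathcal R\ \text{ if }\ \bar p\ge A_2\varepsilon^{-3/2}.$$

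In the second part, the SNR has order $\bar p$ and the INR has order $\varepsilon\bar p$. The transition therefore occurs when $\mathrm{INR}^3$ is comparable to SNR.

*Remark 4:* The quasi-invertibility condition $(I+B_k)^{-1}B_k\ge0$ of [1] does not imply $\mathcal C=\mathcal R$. For two users with $a=v=\mathbf 1$ and $F_{12}=F_{21}=f$, it reads $f^2\bar p+2f\le1$. For $f^{-3/2}\ll\bar p\ll f^{-2}$, the region $\mathcal R$ is thus convex but strictly smaller than $\mathcal C$.

## V. Multiple-Antenna Networks

Consider the vector channel $Y_l=\sum_jH_{lj}X_j+Z_l$, where $Z_l\sim\mathcal{CN}(0,N_l)$ and $N_l\succ0$. Given covariances $P_j\succeq0$, weights $w_j>0$ and price matrices $C_j$, define

$$Q_l=N_l+\sum_{j\ne l}H_{lj}P_jH_{lj}^*,\qquad S_l=Q_l+H_{ll}P_lH_{ll}^*,\qquad r_l(P)=\log\frac{\det S_l}{\det Q_l},$$

$$\Lambda_j=C_j+\sum_{l\ne j}w_lH_{lj}^*(Q_l^{-1}-S_l^{-1})H_{lj},\qquad M_j=\Lambda_j-w_jH_{jj}^*S_j^{-1}H_{jj}.$$

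The gradient of $w^\top r(P)$ with respect to $P_j$ is $C_j-M_j$. Stationarity at the prices $C_j$ therefore means

$$M_j\succeq0,\qquad M_jP_j=0\qquad\text{for all }j.\tag{13}$$

For a random block $A=(A_1,\dots,A_n)$, write $K(A)=\frac1n\sum_t\mathbb E A_tA_t^*$. Theorem 1 is the scalar case of the following result.

*Theorem 4:* Suppose that $C_j\succ0$ and that (13) holds. Suppose also that some $\delta_1,\dots,\delta_L\in(0,1)$ satisfy

$$\sum_{j\ne l}\frac{w_j}{1-\delta_j}H_{lj}\Lambda_j^{-1}H_{lj}^*\preceq Q_l\qquad\text{for all }l,\tag{14}$$

$$\delta_j\Lambda_j+\sum_{l\ne j}\frac{w_l}{\delta_l}H_{lj}^*S_l^{-1}H_{lj}\preceq C_j\qquad\text{for all }j.\tag{15}$$

Then all independent input blocks of length $n$ with finite second moments satisfy

$$\frac1n\sum_lw_lI(X_l;Y_l)\le w^\top r(P)+\sum_j\operatorname{tr}\big(C_j(K(X_j)-P_j)\big).\tag{16}$$

*Theorem 5:* Let $N_l=I$, let each $H_{ll}$ be square and invertible, and limit the total average power to $\bar p>0$. Put $g_l=\|H_{ll}^{-1}\|^{-2}$ and $g_{lj}=\|H_{lj}\|^2$, and define

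$$\kappa=\max\Big\{\max_l\sum_{j\ne l}\frac{g_{lj}}{g_j},\ \max_j\sum_{l\ne j}\frac{g_{lj}}{g_l}\Big\},\qquad \theta=1+\bar p\max_{l\ne j}g_{lj}.$$

Suppose that $4\kappa\theta^2\le1$. Then, for each $w>0$, every KKT point of the problem of maximizing $w^\top r(P)$ subject to $P_j\succeq0$ and $\sum_j\operatorname{tr}P_j\le\bar p$ attains the weighted sum capacity. The capacity region is the convex hull of the vectors $r$ with $0\le r\le r(P)$ for some feasible $P$.

## VI. Numerical Examples

The three-user example of [1, Section VI], with $\sigma=0$, has unit noise powers and

$$G=\begin{bmatrix}1.55&0.02&0.03\\0.05&1.50&0.08\\0.05&0.02&1.62\end{bmatrix}.$$

Table I checks (11) with $\delta=1/3$ for its three constraints. Each entry is the largest ratio of the left side to the right side, rounded up.

TABLE I. Verification of Assumption 1.

| Constraint | First inequality | Second inequality |
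|---|---|---|
| $(0.27,0.51,0.22)\,p\le1$ | 0.55 | 0.93 |
| $(0.32,0.74,0.61)\,p\le1.5$ | 0.51 | 0.87 |
| $(0.63,0.36,0.56)\,q\le1.2$ | 0.62 | 0.69 |

All ratios are below one, so (12) is the capacity region of that network.

For an example with interference well above the noise, place any number $L\ge3$ of users on a ring. Let $v=\mathbf 1$, let each receiver hear its two neighbors at $-30$ dB, and let the total power be $40$ dB. The INR reaches $10$ dB. Here $\kappa=0.002$ and $\theta=11$, so $4\kappa\theta^2=0.968$ and Theorem 2 applies.

## VII. Conclusion

For weakly coupled networks with positively weighted constraints, the spectral radius description of power control is the Shannon capacity region. Stationary points of the sum rate problem are then optimal among all codes. Under a single constraint, the cube-root range of interference is optimal for every irreducible pattern. We have not found the best universal bound on $\kappa\theta^2$, which lies between $1/4$ and $4e$.

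## Appendix

### A. Proof of Lemma 1

Let $\Gamma=\operatorname{diag}(\gamma)$. Since $q>0$ and $F\Gamma q=Fp<q$, we have $\rho(F^\top\Gamma)=\rho(F\Gamma)<1$. Hence $\alpha=\sum_{m\ge0}(F^\top\Gamma)^mc\ge c$ is the unique solution of (6).

Put $z=\Gamma\alpha$, so that $\alpha=c+F^\top z$. Expanding both sides of $z^\top q=\alpha^\top p$ gives $v^\top z=c^\top p$. The bounds now follow from
$$(Fp)_l\le c^\top p\,\max_j\frac{F_{lj}}{c_j},\qquad (F^\top z)_j\le v^\top z\,\max_l\frac{F_{lj}}{v_l}.\qquad\blacksquare$$

### B. Two Lemmas on Relative Entropy

All blocks have length $n$ and finite second moments. Matrices act on blocks letter by letter. Let $\mathcal N(\Sigma)$ be the law of a block of independent $\mathcal{CN}(0,\Sigma)$ letters. For $\Sigma\succ0$, let $D(A\|\Sigma)$ be $1/n$ times the relative entropy of the law of $A$ with respect to $\mathcal N(\Sigma)$. Then

$$\tfrac1nh(A)=\log\det(\pi\Sigma)+\operatorname{tr}\big(\Sigma^{-1}K(A)\big)-D(A\|\Sigma).\tag{17}$$

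A *$\Sigma$-Brownian motion* is a block-valued Brownian motion $\beta(\tau)$, $0\le\tau\le1$, with $\beta(1)\sim\mathcal N(\Sigma)$. We use the following facts from [21, Proposition 1, Theorem 2 and Lemma 10], after a linear change of coordinates. For every adapted square-integrable process $u$,

$$D\Big(\beta(1)+\int_0^1u(\tau)\,d\tau\,\Big\|\,\Sigma\Big)\le\int_0^1\operatorname{tr}\big(\Sigma^{-1}K(u(\tau))\big)\,d\tau.\tag{18}$$

Moreover, every law with finite relative entropy is the law of such a sum, on a suitable filtered space, with equality in (18).

*Lemma 2:* Let $U_1,\dots,U_L$ be independent zero-mean blocks with $D(U_j\|V_j)<\infty$, where $V_j\succ0$. There are matrices $\Psi_j\succeq0$ such that
$$D(U_j\|V_j)=\operatorname{tr}(V_j^{-1}\Psi_j)$$
and the following holds for all matrices $A_j$ and $N\succeq0$. Let $W=\sum_jA_jU_j+Z$, with $Z\sim\mathcal N(N)$ independent of the $U_j$. Put
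$$Q=N+\sum_jA_jV_jA_j^*,\qquad \Omega=\sum_jA_j\Psi_jA_j^*.$$
If $Q\succ0$, then:

1) $D(W\|Q)\le\operatorname{tr}(Q^{-1}\Omega)$.

2) $W$ can be coupled with a block $\widetilde W\sim\mathcal N(Q)$ so that $K(\widetilde W-W)\preceq\Omega$.

*Proof:* On a product space, write $U_j=\beta_j(1)+\int u_j$, with independent pairs $(\beta_j,u_j)$ that attain equality in (18). Since $\int\mathbb Eu_j=0$, replacing $u_j$ by $u_j-\mathbb Eu_j$ leaves $U_j$ unchanged. It does not increase the right side of (18), so equality persists. We may therefore assume $\mathbb Eu_j(\tau)=0$. Set $\Psi_j=\int K(u_j(\tau))\,d\tau$.

Write $Z=\beta_0(1)$ for an independent, possibly degenerate, Brownian motion. Then $\beta=\beta_0+\sum_jA_j\beta_j$ is a $Q$-Brownian motion for the product filtration, and $W=\beta(1)+\int u$ with $u=\sum_jA_ju_j$. The $u_j$ are independent and centered, so $\int K(u(\tau))\,d\tau=\Omega$. The first claim is now (18). For the second, take $\widetilde W=\beta(1)$ and use Jensen's inequality $K(\int u)\preceq\int K(u)$. ∎

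*Lemma 3:* Let $A$ and $\Delta$ be arbitrarily dependent blocks. Let $Z\sim\mathcal N(T)$ be independent of the pair, with $T\succ0$. Then
$$D\big((A,\Delta+Z)\,\|\,\Sigma\oplus T\big)\le D(A\|\Sigma)+\operatorname{tr}\big(T^{-1}K(\Delta)\big).$$

*Proof:* Apply the chain rule. Given $A$, the law of $\Delta+Z$ is a mixture of translates of $\mathcal N(T)$. The translate by a block $d$ has relative entropy $\sum_td_t^*T^{-1}d_t$. Convexity of relative entropy gives the claim. ∎

### C. Proof of Theorem 4

Subtracting the mean of an input changes no mutual information and does not increase the right side of (16). We therefore assume that the inputs have zero mean. Put $P_j'=K(X_j)$ and $W_l=\sum_{j\ne l}H_{lj}X_j+Z_l$. The entropies below are finite, because each block concerned contains independent nondegenerate Gaussian noise.

*Step 1: Reduction to relative entropies.* We have $I(X_l;Y_l)=h(Y_l)-h(W_l)$. By (17),

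$$\begin{aligned}\tfrac1nI(X_l;Y_l)={}&r_l(P)+\operatorname{tr}\big(S_l^{-1}(K(Y_l)-S_l)\big)-\operatorname{tr}\big(Q_l^{-1}(K(W_l)-Q_l)\big)\\&-D(Y_l\|S_l)+D(W_l\|Q_l).\end{aligned}$$

By independence, $K(Y_l)-S_l=\sum_jH_{lj}(P_j'-P_j)H_{lj}^*$, and $K(W_l)-Q_l$ is the same sum over $j\ne l$. Multiply by $w_l$ and sum over $l$. The trace terms add up to $\sum_j\operatorname{tr}((C_j-M_j)(P_j'-P_j))$. Since $M_jP_j=0$, inequality (16) is equivalent to

$$\Xi:=\sum_l\Big[w_lD(Y_l\|S_l)+\operatorname{tr}(M_lP_l')-w_lD(W_l\|Q_l)\Big]\ge0.\tag{19}$$

*Step 2: Matrix identities.* Note that $\Lambda_l\succeq C_l\succ0$. Define

$$\Sigma_l=w_l\Lambda_l^{-1},\qquad J_l=\Sigma_lH_{ll}^*S_l^{-1},\qquad \eta_l=\frac{\delta_l}{1-\delta_l},\qquad V_l=(1+\eta_l)\Sigma_l=\frac{\Sigma_l}{1-\delta_l}.$$

The definition of $M_l$ gives

$$J_lH_{ll}+\frac{\Sigma_lM_l}{w_l}=I,\qquad J_lS_lJ_l^*+\frac{\Sigma_lM_l\Sigma_l}{w_l}=\Sigma_l.\tag{20}$$

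The first identity and (13) give $J_lH_{ll}P_l=P_l$, and hence $J_lH_{ll}P_lH_{ll}^*J_l^*=P_l$. Subtracting this from the second identity yields

$$T_l:=V_l-P_l=J_lQ_lJ_l^*+\frac{\Sigma_lM_l\Sigma_l}{w_l}+\eta_l\Sigma_l\succ0.\tag{21}$$

The second identity also gives $\|\Sigma_l^{-1/2}J_lS_l^{1/2}\|\le1$, that is,

$$J_l^*\Sigma_l^{-1}J_l\preceq S_l^{-1}.\tag{22}$$

*Step 3: The interference.* Let $U_j$ be $X_j$ plus an independent $\mathcal N(T_j)$ block. Apply Lemma 2 to these blocks and the matrices $V_j$ to obtain the $\Psi_j$. By (14),

$$N_l':=N_l-\sum_{j\ne l}H_{lj}T_jH_{lj}^*=Q_l-\sum_{j\ne l}H_{lj}V_jH_{lj}^*\succeq0.$$

Thus $W_l$ has the law of $\sum_{j\ne l}H_{lj}U_j$ plus an independent $\mathcal N(N_l')$ block. With $\Omega_l=\sum_{j\ne l}H_{lj}\Psi_jH_{lj}^*$, Lemma 2 gives

$$D(W_l\|Q_l)\le\operatorname{tr}(Q_l^{-1}\Omega_l).\tag{23}$$

It also gives a block $\widetilde W_l\sim\mathcal N(Q_l)$ such that $\Delta_l=\widetilde W_l-W_l$ satisfies $K(\Delta_l)\preceq\Omega_l$. We generate $\widetilde W_l$ from its conditional law given $W_l$. The pair $(W_l,\widetilde W_l)$ is then independent of $X_l$.

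*Step 4: The output.* Fix $l$, and take further independent blocks $Z'\sim\mathcal N(I)$ and $Z''\sim\mathcal N(\eta_l\Sigma_l)$. Consider the triple

$$\big(Y_l,\ \ w_l^{-1/2}M_l^{1/2}X_l+Z',\ \ J_l\Delta_l+Z''\big).$$

By Lemma 3 and (22), its normalized relative entropy with respect to $\mathcal N(S_l\oplus I\oplus\eta_l\Sigma_l)$ is at most

$$D(Y_l\|S_l)+w_l^{-1}\operatorname{tr}(M_lP_l')+\eta_l^{-1}\operatorname{tr}(S_l^{-1}\Omega_l).\tag{24}$$

Apply the linear map $(y,y',y'')\mapsto J_ly+w_l^{-1/2}\Sigma_lM_l^{1/2}y'+y''$. By (20), it sends the reference law to $\mathcal N(V_l)$, and it sends the triple to

$$X_l+\big(J_l\widetilde W_l+w_l^{-1/2}\Sigma_lM_l^{1/2}Z'+Z''\big).$$

The term in parentheses is independent of $X_l$ and has law $\mathcal N(T_l)$ by (21). The image therefore has the law of $U_l$. By data processing, $D(U_l\|V_l)=\operatorname{tr}(V_l^{-1}\Psi_l)$ is at most (24). Multiplying by $w_l$, we obtain

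$$w_lD(Y_l\|S_l)+\operatorname{tr}(M_lP_l')\ge(1-\delta_l)\operatorname{tr}(\Lambda_l\Psi_l)-w_l\Big(\frac1{\delta_l}-1\Big)\operatorname{tr}(S_l^{-1}\Omega_l).\tag{25}$$

*Step 5: Summation.* Insert (23) and (25) into (19), and use the definitions of $\Omega_l$ and $\Lambda_j$:

$$\begin{aligned}\Xi&\ge\sum_j(1-\delta_j)\operatorname{tr}(\Lambda_j\Psi_j)-\sum_lw_l\operatorname{tr}\Big(\big(Q_l^{-1}-S_l^{-1}+\delta_l^{-1}S_l^{-1}\big)\Omega_l\Big)\\&=\sum_j\operatorname{tr}\Big(\Big[C_j-\delta_j\Lambda_j-\sum_{l\ne j}\frac{w_l}{\delta_l}H_{lj}^*S_l^{-1}H_{lj}\Big]\Psi_j\Big).\end{aligned}$$

Each term is nonnegative by (15) and $\Psi_j\succeq0$. ∎

### D. Proof of Theorem 1

In Theorem 4, take $H_{ll}=1$, $H_{lj}=h_{lj}$, $N_l=v_l$, $P_j=p_j$, $C_j=c_j$ and $w=\alpha\circ s>0$. Since $w_l(1/q_l-1/s_l)=\gamma_l\alpha_l$, equation (6) gives $\Lambda_j=\alpha_j$ and $M_j=0$. Thus (13) holds, and (14) and (15) reduce to (8). ∎

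### E. Proof of Theorem 2

Suppose that $c>0$ satisfies (11), and let $p\ge0$ have $c^\top p=1$. Lemma 1 gives (10), so Theorem 1 applies. By Fano's inequality, every rate vector $R$ achievable by codes with $c^\top p'\le1$ satisfies

$$w^\top R\le w^\top r(p).\tag{26}$$

Let $\mathcal S$ be the last set in (12), and write $\Gamma(r)=\operatorname{diag}(e^r-\mathbf 1)$. Since $\mathcal R\subseteq\mathcal C$, it suffices to prove $\mathcal C\subseteq\mathcal S\subseteq\mathcal R$.

Let $R\in\mathcal C$, and suppose that $\rho(\Gamma(R)B_k)>1$ for some $k$. By continuity, $\rho(\Gamma(tR)B_k)=1$ for some $t\in(0,1)$. Take a nonnegative Perron vector $p$ of this matrix. Since $c_k>0$, we may normalize it so that $c_k^\top p=1$. Then $p=\Gamma(tR)(Fp+v)$, so $r(p)=tR$. Now (26) gives $w^\top R\le t\,w^\top R$. This is impossible because $w>0$ and $R\ne0$. Hence $\mathcal C\subseteq\mathcal S$.

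Next, let $r\in\mathcal S$ be nonzero, and put $\Gamma=\Gamma(r)$. Choose $k$ to maximize $\varrho=\rho(\Gamma B_k)$, so that $0<\varrho\le1$. Let $p$ be a Perron vector with $c_k^\top p=1$. Then $\Gamma(Fp+v)=\varrho p$, which gives $r(p)\ge r$. For any other constraint $i$,

$$\Gamma B_ip=\varrho p+(c_i^\top p-1)\Gamma v.$$

The vector $\Gamma v$ is positive on the support of $p$. If $c_i^\top p>1$, then $\Gamma B_ip\ge\varrho'p$ for some $\varrho'>\varrho$. This would give $\rho(\Gamma B_i)>\varrho$, contrary to the choice of $k$. Thus $p$ is feasible and $r\in\mathcal R$. ∎

### F. Proof of Corollary 1

The region $\mathcal C$ is convex by time sharing, and it equals $\mathcal R$.

Let $p$ be a KKT point of (5), with multipliers $\mu_k\ge0$. Put $y_l=\omega_l/s_l$ and $\Gamma=\operatorname{diag}(\gamma)$. The gradient of the objective is $y-F^\top\Gamma y$. It is positive if $p=0$. Otherwise its inner product with $p$ is $v^\top\Gamma y>0$. In either case the multipliers cannot all vanish.

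Rescale $\omega$ so that $\sum_k\mu_k=1$, and let $c=\sum_k\mu_kc_k$. Complementary slackness gives $c^\top p=1$. Since $\hat q$ is convex in $c$ and $\hat\alpha$ is affine in $c$, the vector $c$ satisfies (11).

The KKT conditions state that $y\le c+F^\top\Gamma y$, with equality wherever $\gamma_l>0$. Hence $c+F^\top\Gamma y$ solves (6) and equals $\alpha$. It follows that $\omega\le w$, with equality wherever $r_l(p)>0$. For $R\in\mathcal C$, (26) now gives
$$\omega^\top R\le w^\top R\le w^\top r(p)=\omega^\top r(p).\qquad\blacksquare$$

### G. Proof of Theorem 3

We use time sharing with unequal powers, as in [24].

*Lemma 4:* Let $a^\top p=\bar p$, and define $w$ by (6) with $c=a$. Suppose that rates $R'$ are achievable with powers $p'$, which need not meet the constraint. Suppose also that $R'$ and $p'$ vanish outside the support of $p$, and that

$$w^\top\big(R'-r(p)\big)-a^\top(p'-p)>0.\tag{27}$$

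Then $\mathcal C\ne\mathcal R$.

*Proof:* Delete the users outside the support of $p$, and put $r=r(p)>0$. For $\tilde r$ near $r$, the entrywise least power vector that attains $\tilde r$ in (2) is $(I-\Gamma(\tilde r)F)^{-1}\Gamma(\tilde r)v$. Let $\Pi(\tilde r)$ be its inner product with $a$. Differentiating $p=\Gamma(Fp+v)$ gives $d\Pi=\alpha^\top(d\Gamma)q$, so $\nabla\Pi(r)=w$.

Use $(R',p')$ for a small fraction $\phi$ of the time. For the rest, use power control at rates $(r-\phi R')/(1-\phi)$. The average rate is $r$, and the average cost is

$$\bar p-\phi\big[w^\top(R'-r)-a^\top(p'-p)\big]+O(\phi^2)<\bar p.$$

By continuity, $(1+t)r\in\mathcal C$ for small $t>0$. This point is not in $\mathcal R$, since $\Pi((1+t)r)>\bar p$. ∎

*Part 1.* Here $\kappa=(L-1)f$ and $\theta=1+f\bar p$. Give every user the power $p=\bar p/L$, and drop the user index. Put $\vartheta=1+\kappa p$. Then $\vartheta\ge\theta/2$, so $\kappa\vartheta^2\ge e$. Also $q=\alpha=\vartheta$, $s=p+\vartheta$ and $w=\vartheta s$.

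As in [25], let all users send real signals of power $p'$. The interference is purely imaginary, so each user achieves $R'=\frac12\log(1+2p')$.

If $2\kappa\vartheta>1$, take $p'=p$. The inequality $1+2p>(1+p/\vartheta)^2$ is equivalent to $2\kappa\vartheta>1$, so (27) holds.

If $2\kappa\vartheta\le1$, then $\kappa s=\vartheta-1+\kappa\vartheta\le\vartheta$. Hence $\vartheta^3/s\ge\kappa\vartheta^2\ge e$. Take $p'=(w-1)/2$. Each user contributes

$$\frac w2\Big(\log\frac{\vartheta^3}{s}-1\Big)+\frac12+p>0$$

to the left side of (27). In both cases Lemma 4 applies.

*Part 2.* Constants in this part depend only on $F_0$, $a$ and $v$. We have $\kappa=O(\varepsilon)$ and $\theta=1+O(\varepsilon\bar p)$. The first claim thus follows from Theorem 2 when $\varepsilon_0$ and $A_1$ are small.

For the second claim, take a shortest directed cycle of $F_0$, and silence all other users. The cycle has length $m\ge2$ and no chords. Label it so that receiver $l$ hears only transmitter $l+1$ besides its own, with indices modulo $m$. Set
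$$p_{l+1}=(\vartheta-1)v_l/F_{l,l+1},$$
and choose $\vartheta$ so that $a^\top p=\bar p$. Then $q_l=\vartheta v_l$, and $\vartheta-1=b_0\varepsilon\bar p$ for a constant $b_0>0$. Thus $\varepsilon\vartheta^2\ge b_0^2A_2^2$, which we may take to be at least one. For small $\varepsilon_0$, we then have $\vartheta\ge2$, and each $\gamma_l$ is at least one and of order $1/\varepsilon$.

Put $\pi_l=\alpha_lp_l$. Equation (6) becomes

$$\pi_{l+1}=a_{l+1}p_{l+1}+(1-1/\vartheta)\pi_l.$$

It follows that $\sum_l\pi_l=\vartheta\bar p$, and that $\pi_j\ge(1-1/\vartheta)^m\pi_l$ for all $j$ and $l$. Since $1/\vartheta\le\sqrt\varepsilon$,

$$w_l=\pi_l(1+1/\gamma_l)=\big(1+O(\sqrt\varepsilon)\big)\frac{\vartheta\bar p}{m}.$$

Obtain $p'$ from $p$ by silencing user $m$ and multiplying $p_1$ by $\vartheta$, and let $R'=r(p')$. This has the following effects.

- The cost rises by at most $\vartheta\bar p$.
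- User $m$ loses the rate $\log(1/\varepsilon)+O(1)$.
- The SINRs of users $1$ and $m-1$ are each multiplied by $\vartheta$. If $m=2$, these users coincide and the factor is $\vartheta^2$. In either case the total rate gained is at least $2\log(\vartheta/2)$.
- No other rate changes.

The left side of (27) is therefore at least

$$\frac{\vartheta\bar p}{m}\Big[\big(1-O(\sqrt\varepsilon)\big)\log(\varepsilon\vartheta^2)-O(1)\Big].$$

This is positive when $\varepsilon_0$ is small and $A_2$ is large. Lemma 4 completes the proof. ∎

### H. Proof of Theorem 5

At a KKT point, (13) holds with $C_j=\lambda I$, where $\lambda\ge0$ and $\lambda\sum_j\operatorname{tr}P_j=\lambda\bar p$. Put $E_l=w_l(Q_l^{-1}-S_l^{-1})\succeq0$. By (13),

$$\operatorname{tr}(E_lQ_l)=w_l\operatorname{tr}(H_{ll}^*S_l^{-1}H_{ll}P_l)=\operatorname{tr}(\Lambda_lP_l).$$

Summing over $l$ and cancelling the cross terms gives $\sum_l\operatorname{tr}E_l=\lambda\bar p$. If $\lambda=0$, then every $E_l$ and $\Lambda_l$ vanishes, which contradicts $M_l\succeq0$. Hence $\lambda>0$, the budget is tight, and

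$$Q_l\preceq\theta I,\qquad \Lambda_l\preceq\lambda\theta I.$$

Since $H_{ll}$ is invertible, the inequality $w_lH_{ll}^*S_l^{-1}H_{ll}\preceq\Lambda_l$ yields both

$$w_lS_l^{-1}\preceq\frac{\lambda\theta}{g_l}I\qquad\text{and}\qquad w_l\Lambda_l^{-1}\preceq H_{ll}^{-1}S_l(H_{ll}^{-1})^*\preceq P_l+\frac{\theta}{g_l}I.$$

Take every $\delta_l$ equal to $\delta=1/(2\theta)$. Then

$$\sum_{j\ne l}w_jH_{lj}\Lambda_j^{-1}H_{lj}^*\preceq Q_l-I+\kappa\theta I\preceq Q_l-\tfrac12I\preceq(1-\delta)Q_l,$$

which is (14). The left side of (15) is at most $\lambda(\frac12+2\kappa\theta^2)I\preceq\lambda I$. Theorem 4 and Fano's inequality now give $w^\top R\le w^\top r(P)$ for every achievable $R$.

Finally, for each $w>0$ a global maximizer exists and is a KKT point. The convex hull in the statement is achievable, compact and closed downward in the nonnegative orthant. Any nonnegative point outside it is strictly separated from it by some $w>0$, and so is not achievable. ∎
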